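\documentclass[a4paper,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{label=\emph{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[Schr\"odinger equations observed from thick sets]
{Schr\"odinger equations with potentials observed from thick sets: a sharp Gevrey threshold on the line and a counterexample in the plane}
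\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the Gevrey regularity in time that a real potential needs for the 1D Schr\"odinger equation to be observable from measurable sets. Suppose that the potential is bounded in space and Gevrey of order $2$ in time. Then observability holds on the line from $E\times\Omega$, for every set of times $E$ of positive measure and every thick set $\Omega$, and on the circle from every space-time set of positive measure. Both statements fail for every order $s>2$. For every $\varepsilon>0$ we also construct a smooth real time-periodic potential on the circle and a nonzero solution which, at every time, vanishes outside a set of measure less than $\varepsilon$. We deduce that in every dimension $d\ge2$ there are open thick sets of density arbitrarily close to one, and time-independent real potentials bounded with all their derivatives, for which observability fails in every time.
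\end{abstract}

\maketitle

\section{Introduction}

\subsection{Main results}
Let $X$ be the line $\R$ or the circle $\T=\R/2\pi\Z$. We study the equation
\begin{equation}\label{equ:S}
i\partial_t u+\partial_x^2u=V(t,x)u,\qquad u_{|t=0}=u_0\in L^2(X),
\end{equation}
with a bounded real potential $V$. It is \emph{observable} from a measurable set $Z\subset[0,T]\times X$ if there is $C>0$ such that all its solutions satisfy
\begin{equation}\label{def:ob}
\|u_0\|_{L^2(X)}^2\le C\iint_Z|u(t,x)|^2\dd t\dd x .
\end{equation}

\begin{definition}
Let $L>0$, $0<\zeta<1$ and $s\ge1$. A measurable set $\Omega\subset\R^d$ is \emph{$(L,\zeta)$-thick} if $|\Omega\cap(x+[0,L]^d)|\ge\zeta L^d$ for all $x\in\R^d$. The class $\G^s(X)$ consists of the real potentials $V\in C^\infty(\R;L^\infty(X))$ such that, for some $M\ge1$,
\begin{equation}\label{def:G}
\|\partial_t^kV(t)\|_{L^\infty(X)}\le M^{k+1}k!^s\quad\mbox{for all } t\in\R,\ k\ge0 .
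\end{equation}
\end{definition}

Su, Sun and Yuan \cite{SSY} proved that on the line \eqref{def:ob} holds with $Z=[0,T]\times\Omega$, for every $T>0$, every thick set $\Omega$ and every bounded time-independent potential. Burq and Zhu \cite{BZ1} proved that on the circle it holds for the same potentials and every $Z$ of positive measure. In both theorems only the measure of the observation set matters, whatever the potential. We ask whether this remains true when the potential depends on time, and when the dimension is larger than one. The two questions turn out to be closely related.

Our first result extends both theorems.

\begin{theorem}\label{thm:pos}
Let $V\in\G^2(X)$ and $T>0$.
\begin{enumerate}
\item A solution of \eqref{equ:S} which vanishes on a subset of $\R\times X$ of positive measure is zero.
\item If $X=\R$, then \eqref{equ:S} is observable from $E\times\Omega$ for every $E\subset[0,T]$ of positive measure and every thick set $\Omega$.
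\item If $X=\T$, then \eqref{equ:S} is observable from every $Z\subset[0,T]\times\T$ of positive measure.
\end{enumerate}
\end{theorem}

By duality \cite{Li}, this gives a controllability statement.

\begin{corollary}
Let $V\in\G^2(X)$ and let $Z$ be one of the sets in Theorem~\ref{thm:pos} (ii) or (iii). For all $u_0,u_1\in L^2(X)$ there is $f\in L^2(Z)$ such that the solution of $i\partial_tu+\partial_x^2u=Vu+\mathbf 1_Zf$ with $u(0)=u_0$ satisfies $u(T)=u_1$.
\end{corollary}

In dimension one, unique continuation from \emph{open} sets needs no regularity of $V$ beyond boundedness \cite{Is}. One might therefore expect the Gevrey assumption to be removable. In fact the order $2$ is optimal.

\begin{theorem}\label{thm:sharp}
Let $s>2$ and $0<\varepsilon<1$. There exist a closed set $E\subset\T$ with $|E|>2\pi-\varepsilon$, a real potential $V\in C^\infty(\T^2)$ with
\begin{equation}\label{est:Gev}
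\|\partial_t^j\partial_x^kV\|_{L^\infty}\le C^{j+k+1}j!^s\,k!^{s/2}\quad\mbox{for all }j,k\ge0,
\end{equation}
and a nonzero solution $u\in C^\infty(\T^2)$ of \eqref{equ:S} which vanishes on $E\times(\T\setminus(-\varepsilon,\varepsilon))$. In particular, parts (ii) and (iii) of Theorem~\ref{thm:pos} are false in $\G^s$, and so is part (i) on the circle.
\end{theorem}

If we only ask for a $C^\infty$ potential, the solution can live on a small set at all times, with no exception.

\begin{theorem}\label{thm:conf}
For every $\varepsilon>0$ there exist a real potential $V\in C^\infty(\T^2)$ and a nonzero solution $u\in C^\infty(\T^2)$ of \eqref{equ:S} such that
\[
|\{x\in\T:u(t,x)\ne0\}|<\varepsilon\quad\mbox{for every } t\in\R .
\]
\end{theorem}

The absence of exceptional times allows us to return to time-independent potentials. We obtain that the theorem of \cite{SSY} is false in every higher dimension, even for smooth potentials.

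\begin{theorem}\label{thm:plane}
Let $d\ge2$, $L>0$ and $0<\zeta<1$. There exist a real function $W\in C^\infty(\R^d)$, bounded with all its derivatives, and an open $(L,\zeta)$-thick set $\Omega\subset\R^d$ such that, for every $T>0$,
\[
\inf_{\|f\|_{L^2(\R^d)}=1}\int_0^T\big\|e^{-it(-\Delta+W)}f\big\|_{L^2(\Omega)}^2\dd t=0 .
\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm:plane} does not decide whether every thick set observes the free equation ($W=0$) when $d\ge2$. Theorem~\ref{thm:pos} is proved by contradiction and, unlike \cite{SSY}, gives no explicit control cost.
\end{remark}

\subsection{Previous results}
For the free equation on the line, thickness is equivalent to observability in some time \cite{HWW,MPS}. The passage to short times and to bounded potentials is the content of \cite{SSY}. Measurable sets of times were treated by Burq and Zhu on tori \cite{BZ1}, and on compact manifolds under a decaying resolvent bound \cite{BZ2}. The operators in these works do not depend on time.

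In $\R^d$, periodic open sets observe the free equation \cite{Wu,Ta}. Le Balc'h and Martin \cite{LM} proved that in the plane every periodic set of positive measure observes the equation with any bounded potential of the same periods. By Theorem~\ref{thm:plane}, their periodicity assumptions cannot be replaced by thickness of the set and smoothness of the potential. Sufficient conditions for non-periodic sets are given in \cite{GK,LY}.

For time-dependent potentials, Filippas, Laurent and L\'eautaud \cite{FLL1} proved unique continuation from open sets in every dimension under Gevrey $2$ regularity in time. Theorem~\ref{thm:pos} (i) is a one-dimensional counterpart for measurable sets. Local counterexamples with complex potentials in dimension at least two go back to Lascar and Zuily \cite{LZ}. Global ones in planar domains, with complex potentials of any Gevrey order $s>2$, are constructed in \cite{FLL2} and its companion paper. See \cite{LLZ} for real potentials and the wave equation. These examples vanish on open sets, which the solutions of Theorems~\ref{thm:sharp} and~\ref{thm:conf} cannot do. Finally, the heat equation on an interval is observable from every space-time set of positive measure for every bounded real potential $V(t,x)$ \cite{XZ}. So the threshold found here has no analogue for that equation.

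\subsection{Comments on the proof}
As in \cite{SSY}, the proof of Theorem~\ref{thm:pos} treats high and low frequencies separately, and on the line we quote the high-frequency estimate from that paper. No spectral inequality is available for the low frequencies. On an interval of length $\tau$ we replace $V$ by a polynomial in $t$, at the price of an error $e^{-c/\tau}$. The solution then extends to complex times, where a measurable set of times can be exploited. For time-independent operators this use of complex times is due to \cite{BZ1}. We next solve the equation in the $x$ variable by the Cauchy--Kovalevskaya method, which costs $e^{C\ell^2/\tau}$ over a distance $\ell$. The two exponents match, so smallness spreads over a fixed distance, and the argument can be repeated.

The counterexamples rest on one observation. Suppose that a solution contains a fast wave $w$ of small amplitude. The real potential $2\re(F\overline w)$ turns it into the source $F|w|^2$, up to non-resonant terms. Thus a weak fast wave can cancel the tails of the slow part of the solution, even where the slow part vanishes.

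For Theorem~\ref{thm:sharp} we create, use and absorb such a wave inside each gap of a Cantor set of times. This step is a bilinear control result. It combines the moment method, as in \cite{BL}, with the return method and the power series expansion described in \cite{Co}.

For Theorem~\ref{thm:conf} the fast waves are thin beams which are present at all times. Each beam removes the tails of the earlier ones, which in turn keep it thin. The scheme follows the pattern of Nash's iteration \cite{Na} with concentrated building blocks, as in \cite{BV}. Using a larger solution to switch off a smaller one is classical in counterexamples to unique continuation, see for instance \cite{Me}. Theorem~\ref{thm:plane} then follows by the paraxial approximation, in which one space variable plays the role of time.

Section~\ref{S:not} fixes the notation. Sections~\ref{S:small} and~\ref{S:pos} prove Theorem~\ref{thm:pos}. Theorems~\ref{thm:sharp}, \ref{thm:conf} and~\ref{thm:plane} are proved in Sections~\ref{S:sharp}, \ref{S:conf} and~\ref{S:plane}.

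\section{Notation and conventions}\label{S:not}

We write $|A|$ for the Lebesgue measure of $A$, so that $|\T|=2\pi$. The norm and the scalar product of $L^2(X)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, the latter being linear in the first argument. On $\T$ they refer to $\mathrm dx/2\pi$, so that the functions $e_k=e^{ikx}$ are orthonormal. We set
\[
P=i\partial_t+\partial_x^2,\qquad S(z)=e^{iz\partial_x^2}\quad(\im z\le0).
\]
The operator $S(z)$ is the Fourier multiplier $e^{-iz\xi^2}$ and is a contraction. A solution of \eqref{equ:S} is a function $u\in C(\R;L^2(X))$ satisfying Duhamel's formula. Its norm $\|u(t)\|$ is constant, and we call $u$ \emph{normalized} if this constant is $1$.

For $0<a<1$ and $\lambda>0$ we have
\begin{equation}\label{est:sup}
\sup_{r\ge0}r^ne^{-\lambda r^a}\le(a\lambda)^{-n/a}\,n!^{1/a}.
\end{equation}
We use the classical fact that every interval supports a smooth function $\chi\ge0$, $\chi\not\equiv0$, with
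\begin{equation}\label{est:bump}
|\widehat\chi(\xi)|\le Ce^{-2|\xi|^a},\quad\mbox{and hence}\quad\|\chi^{(j)}\|_{L^\infty}\le C^{j+1}j!^{1/a}.
\end{equation}

Our counterexamples are periodic. The next lemma transfers them to the line.

\begin{lemma}\label{le:lift}
Let $u\in C^\infty(\T^2)$ be a nonzero solution of \eqref{equ:S} with a real potential $V\in C^\infty(\T^2)$. Regard $u$ and $V$ as functions on $\R^2$. If $u$ vanishes on $Z\subset[0,T]\times\R$, then the equation on the line is not observable from $Z$.
\end{lemma}

\begin{proof}
Take $\chi\in C_c^\infty(\R)$ equal to $1$ on $[-1,1]$ and put $u_R=\chi(x/R)u$. For large $R$ we have $\|u_R(0)\|\ge cR^{1/2}$ and $\|(P-V)u_R(t)\|\le CR^{-1/2}$. The solution with datum $u_R(0)$ therefore has norm $O(R^{-1/2})$ in $L^2(Z)$.
\end{proof}

\section{Propagation of smallness}\label{S:small}

In this section $V$ satisfies \eqref{def:G} with $s=2$, and $\kappa=1/(eM)$. For $t_0\in\R$ and $0<\tau\le1/(4M)$ we put
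\[
I=(t_0-\tau,t_0+\tau),\quad\D=\{z\in\mathbb C:|z-t_0|<\tau,\ \im z<0\},\quad z_0=t_0-\tfrac{i\tau}2 .
\]
We denote by $D_r$ the disc of centre $z_0$ and radius $r$. Constants do not depend on $t_0$, on $\tau$ or on the solution.

\subsection{Complex times}

\begin{lemma}\label{le:hol}
Let $u$ be a normalized solution of \eqref{equ:S}. There exist a polynomial $\widetilde V(z)$ with coefficients in $L^\infty(X)$, bounded by $2M$ on $\overline\D$, and a function $v\in C(\overline\D;L^2)$, holomorphic in $\D$ with values in $H^2$, such that $i\partial_zv+\partial_x^2v=\widetilde Vv$ in $\D$ and
\begin{gather}
\sup_{\overline\D}\|v\|\le2,\qquad\sup_{D_{\tau/4}}\|v\|_{H^2}\le\frac C\tau,\label{est:v1}\\
\sup_I\|u-v\|\le Ce^{-\kappa/\tau},\qquad\big\|v(z_0)-e^{\frac\tau2\partial_x^2}u(t_0)\big\|\le C\tau.\label{est:v2}
\end{gather}
\end{lemma}

\begin{proof}
Let $m=\lfloor\kappa/\tau\rfloor\ge1$ and let $\widetilde V$ be the Taylor polynomial of $V$ at $t_0$ of degree $m-1$. For $k\le m$ we have $M^{k+1}k!\,\tau^k\le Me^{-k}$. Hence $|\widetilde V|\le2M$ on $\overline\D$, and $|V-\widetilde V|\le Me^{-m}$ on $I$.

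We solve by iteration the equation
\[
v(z)=S(z-t_0)u(t_0)-i(z-t_0)\int_0^1S\big((1-r)(z-t_0)\big)(\widetilde Vv)\big(t_0+r(z-t_0)\big)\dd r .
\]
The $j$-th term of the resulting series is continuous on $\overline\D$, holomorphic in $\D$, and of norm at most $(2M|z-t_0|)^j/j!$. This gives the first bound in \eqref{est:v1} and the second one in \eqref{est:v2}.

Differentiating along the rays from $t_0$, we obtain the differential equation in $H^{-2}$. So $\partial_x^2v=(\widetilde V-i\partial_z)v$ is holomorphic with values in $L^2$, and Cauchy's inequality gives the $H^2$ bound. On $I$ we have $(P-V)(u-v)=(V-\widetilde V)v$ and $u(t_0)=v(t_0)$, which gives the remaining bound.
\end{proof}

The next lemma is a form of the two-constants theorem.

\begin{lemma}\label{le:two}
There are absolute constants $\theta\in(0,\frac12)$ and $C$ with the following property. Let $\omega\subset X$ and $Z\subset I\times\omega$ be measurable, with $|\{t:(t,x)\in Z\}|\ge\tau$ for all $x\in\omega$. If $f\in C(\overline\D;L^2)$ is holomorphic in $\D$ and $\sup_{\overline\D}\|f\|\le2$, then
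\[
\sup_{z\in D_{\tau/4}}\|f(z)\|_{L^2(\omega)}\le C\big(\tau^{-1/2}\|f\|_{L^2(Z)}\big)^\theta .
\]
\end{lemma}

\begin{proof}
Let $h_z$ be the harmonic measure of $\D$ at $z\in D_{\tau/4}$. By scaling, its density is at most $C/\tau$ on $I$ and at least $c/\tau$ for $|t-t_0|\le3\tau/4$. So there is an absolute $\theta$ such that every $A\subset I$ with $|A|\ge\tau$ contains a set $A'$ with $h_z(A')=\theta$.

Let $g\in C(\overline\D)$ be a scalar function, holomorphic in $\D$. We use the subharmonicity of $\log|g|$, and Jensen's inequality on $A'$ and on $\partial\D\setminus A'$. This gives
\[
|g(z)|^2\le C\Big(\frac1\tau\int_A|g|^2\dd t\Big)^\theta\Big(\int_{\partial\D}|g|^2\dd h_z\Big)^{1-\theta}.
\]
Apply this to $g=(e^{\delta\partial_x^2}f)(\cdot,x)$ and $A=\{t:(t,x)\in Z\}$. Integrate over $x\in\omega$ with H\"older's inequality, and let $\delta\to0$.
\end{proof}

\subsection{Propagation in space}
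Let $0<\ell\le1$, with $2\pi/\ell\in\mathbb N$ if $X=\T$. We call the intervals $[j\ell,(j+1)\ell]$, $j\in\Z$, \emph{cells}. Given $0<\zeta\le1$ and $\omega\subset X$, we denote by $\omega^+$ the union of all cells $J$ with $|\omega\cap J|\ge\zeta\ell$ and of their neighbouring cells.

\begin{lemma}\label{le:side}
Let $v$ be as in Lemma~\ref{le:hol}, and assume that $\sup_{D_{\tau/4}}\|v\|_{L^2(\omega)}\le\epsilon$ for some $\epsilon>0$. Then
\[
\|v(z_0)\|_{L^2(\omega^+)}^2\le C(M,\ell,\zeta)\,\tau^{-2}e^{256\ell^2/\tau}\,\epsilon .
\]
\end{lemma}

\begin{proof}
We may assume $\epsilon<1$.

\smallskip
\textbf{Step 1.} Small Cauchy data. Regard $g(x)=v(\cdot,x)$ as a function with values in the Hilbert space $Y=L^2(D_{\tau/8})$, with normalized area measure. Then $\|g\|_{L^2(\omega;Y)}\le\epsilon$ and $\|g''\|_{L^2(X;Y)}\le C/\tau$.

Let $J$ be a cell with $|\omega\cap J|\ge\zeta\ell$. Divide it into intervals $K$ of length $h=\ell/\lceil\epsilon^{-1/2}\rceil$. Those with $|K\cap\omega|\ge\zeta h/2$ have total length at least $\zeta\ell/2$. Consider one of them, and let $\bar x$ be the barycentre of $K\cap\omega$. Every affine function $A:K\to Y$ satisfies
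\[
\int_{K\cap\omega}\|A\|_Y^2\dd x\ge|K\cap\omega|\,\|A(\bar x)\|_Y^2+\frac{|K\cap\omega|^3}{12}\|A'\|_Y^2 .
\]
Take for $A$ the first-order Taylor polynomial of $g$ at $\bar x$. Then $g-A$ and $h(g-A)'$ are bounded in $L^2(K;Y)$ by $h^2\|g''\|_{L^2(K;Y)}$. It follows that
\[
\int_K\big(\|g\|_Y^2+\|g'\|_Y^2\big)\le Ch^{-2}\int_{K\cap\omega}\|g\|_Y^2+Ch^2\int_K\|g''\|_Y^2 .
\]
Let $x_J$ be a point where $\|g\|_Y^2+\|g'\|_Y^2$ is minimal on $J$. We sum over $K$ and $J$ and use the mean value inequality in $z$. This gives
\begin{equation}\label{est:dJ}
\sum_Jd_J^2\le C\tau^{-2}\epsilon,\quad\mbox{where } d_J=\sup_{z\in D_{\tau/16}}\big(|v(z,x_J)|+|\partial_xv(z,x_J)|\big).
\end{equation}

\textbf{Step 2.} The Cauchy problem in $x$. For $|x-x_J|\le2\ell$ the equation reads $v=v^0+\mathcal Kv$, where $v^0=v(z,x_J)+(x-x_J)\partial_xv(z,x_J)$ and
\[
\mathcal Kw(z,x)=\int_{x_J}^x(x-y)\big(\widetilde V(z,y)-i\partial_z\big)w(z,y)\dd y .
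\]
Let $w$ be holomorphic in $z\in D_{\tau/16}$ and bounded by $1$. We apply Cauchy's inequality $k$ times, reducing the radius by $\tau/(16k)$ each time. Since $(2k)!\ge k!\,k^k$, we get
\[
|\mathcal K^kw(z_0,x)|\le\frac{(2\ell)^{2k}}{(2k)!}\Big(2M+\frac{16k}\tau\Big)^k\le\frac1{k!}\Big(\frac{128\ell^2}\tau\Big)^k .
\]
By \eqref{est:v1}, $v$ is bounded on $D_{\tau/16}\times X$, so $\mathcal K^kv(z_0,x)\to0$. Hence $v(z_0,x)=\sum_k\mathcal K^kv^0(z_0,x)$, and $|v(z_0,x)|\le2d_Je^{128\ell^2/\tau}$ on $J$ and its two neighbours. We conclude with \eqref{est:dJ}.
\end{proof}

From now on we assume that
\begin{equation}\label{def:ell}
256\,\ell^2<\theta\kappa .
\end{equation}
This condition does not involve $\zeta$.

\begin{proposition}\label{prop:spread}
Let $E\subset\R$ be a bounded set of positive measure, $E^*$ the set of its density points, and $(u_n)$ a sequence of normalized solutions. Consider the following properties of a measurable set $\omega\subset X$:
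\begin{gather}
\lim_{n\to\infty}\int_E\|u_n(t)\|_{L^2(\omega)}^2\dd t=0,\label{prop:a}\\
\lim_{\delta\to0}\limsup_{n\to\infty}\big\|e^{\delta\partial_x^2}u_n(t)\big\|_{L^2(\omega)}=0\quad\mbox{for all }t\in E^*.\label{prop:b}
\end{gather}
If $\omega$ satisfies \eqref{prop:a} or \eqref{prop:b}, then $\omega^+$ satisfies \eqref{prop:b}.
\end{proposition}

\begin{proof}
Let $A_\delta$ be the identity in the first case and $e^{\delta\partial_x^2}$ in the second. By Fatou's lemma and dominated convergence, in both cases
\[
\lim_{\delta\to0}\limsup_{n\to\infty}\int_E\|A_\delta u_n(t)\|_{L^2(\omega)}^2\dd t=0 .
\]
Fix $t_0\in E^*$ and $\tau$ so small that $|E\cap I|\ge\tau$. Let $v_n$ be given by Lemma~\ref{le:hol}. We apply Lemma~\ref{le:two} to $A_\delta v_n$ and $Z=(E\cap I)\times\omega$. By \eqref{est:v1}, $\|v_n-A_\delta v_n\|\le C\delta/\tau$ on $D_{\tau/4}$. Using \eqref{est:v2} and letting first $n\to\infty$ and then $\delta\to0$, we find
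\[
\limsup_{n\to\infty}\ \sup_{D_{\tau/4}}\|v_n\|_{L^2(\omega)}\le Ce^{-\theta\kappa/\tau}.
\]
Lemma~\ref{le:side} and \eqref{est:v2} now give
\begin{equation}\label{est:spread}
\limsup_{n\to\infty}\big\|e^{\frac\tau2\partial_x^2}u_n(t_0)\big\|_{L^2(\omega^+)}\le C\tau+C\tau^{-1}e^{(256\ell^2-\theta\kappa)/(2\tau)} .
\end{equation}
By \eqref{def:ell}, the right-hand side tends to $0$ with $\tau$.
\end{proof}

\section{Proof of Theorem~\ref{thm:pos}}\label{S:pos}

We need two known estimates for the free equation. The first is \cite[Corollary 4.4]{SSY} for a constant potential, after rescaling. It rests on a resolvent estimate of Green \cite{Gr}.

\begin{lemma}[\cite{SSY}]\label{le:high}
Let $\Omega\subset\R$ be thick. There is $C_\Omega>0$ with the following property. For every $\delta>0$ there is $\mu>0$ such that
\[
\|f\|^2\le\frac{C_\Omega}\delta\int_0^\delta\|S(t)f\|_{L^2(\Omega)}^2\dd t
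\]
for all $f\in L^2(\R)$ whose Fourier transform vanishes on $[-\mu,\mu]$.
\end{lemma}

The second is Zygmund's inequality \cite{Zy}: $\|S(t)f\|_{L^4(\T^2)}\le C\|f\|$ for $f\in L^2(\T)$.

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
\textbf{Step 1.} Unique continuation. Suppose that a normalized solution $u$ vanishes on a bounded set $Z$ of positive measure. By the density theorem in $t$, almost every $(t_0,x)\in Z$ satisfies
\begin{equation}\label{est:dens}
|\{t:|t-t_0|<\tau,\ (t,x)\in Z\}|\ge\tau
\end{equation}
for all sufficiently small dyadic $\tau$. By Fubini's theorem there are a cell $J$ and a bounded set $E$ of positive measure such that, for each $t_0\in E$, this holds for a set of $x\in J$ of positive measure.

Fix $t_0\in E$. There are $\omega\subset J$ of positive measure and $\tau_1>0$ such that \eqref{est:dens} holds for all $x\in\omega$ and all dyadic $\tau<\tau_1$. For these $\tau$, Lemmas~\ref{le:hol} and~\ref{le:two} give $\sup_{D_{\tau/4}}\|v\|_{L^2(\omega)}\le Ce^{-\theta\kappa/\tau}$. We apply Lemma~\ref{le:side} with $\zeta=|\omega|/\ell$ and let $\tau\to0$ as in \eqref{est:spread}. We obtain $u(t_0)=0$ on $J$.

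So $J$ satisfies \eqref{prop:a} for the constant sequence $u_n=u$. By repeated use of Proposition~\ref{prop:spread}, every bounded interval satisfies \eqref{prop:b}. Hence $u(t)=0$ for $t\in E^*$, a contradiction.

\smallskip
\textbf{Step 2.} The line. Let $\Omega$ be $(L,\zeta)$-thick. If (ii) fails, there is a sequence of normalized solutions for which $\Omega$ satisfies \eqref{prop:a}. Choose $\ell=L/p\le1$, with $p\in\mathbb N$ so large that \eqref{def:ell} holds. Each interval $[jL,(j+1)L]$ contains a cell $J$ with $|\Omega\cap J|\ge\zeta\ell$. After $p$ applications of Proposition~\ref{prop:spread}, we see that $\R$ satisfies \eqref{prop:b}.

Let $\Pi_\mu$ be the projector on the frequencies $|\xi|\le\mu$, and fix $t_0\in E^*$. Since $\|\Pi_\mu f\|\le e^{\delta\mu^2}\|e^{\delta\partial_x^2}f\|$, we get
\begin{equation}\label{est:low}
\lim_{n\to\infty}\|\Pi_\mu u_n(t_0)\|=0\quad\mbox{for every }\mu>0 .
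\end{equation}
Now apply Lemma~\ref{le:high} to $(1-\Pi_\mu)u_n(t_0)$. Since $\|u_n(t_0+t)-S(t)u_n(t_0)\|\le M|t|$, we obtain
\[
1\le C\|\Pi_\mu u_n(t_0)\|^2+\frac C\delta\int_E\|u_n(t)\|_{L^2(\Omega)}^2\dd t+CM^2\delta^2+C\frac{|[t_0,t_0+\delta]\setminus E|}\delta ,
\]
where $C$ depends only on $\Omega$. We fix $\delta$ so that the last two terms add up to at most $1/2$. This fixes $\mu$. The first two terms tend to $0$ by \eqref{est:low} and \eqref{prop:a}, a contradiction.

\smallskip
\textbf{Step 3.} The circle. If (iii) fails, there are normalized solutions with $\|u_n\|_{L^2(Z)}\to0$. By Step 1 all their weak limits vanish, so $u_n(t)\rightharpoonup0$ for every $t$. By Zygmund's inequality and Duhamel's formula, $u_n$ is bounded in $L^4([0,T]\times\T)$. Along a subsequence, $|u_n|^2$ converges weakly in $L^2$ to a function $\varrho$ with $\iint_Z\varrho=0$.

Let $k\ne0$ and $[t_0,t_0+\delta]\subset[0,T]$, and write $u_n(t_0)=\sum_ja_j^ne_j$. Comparison with the free flow gives
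\[
\int_{t_0}^{t_0+\delta}\big(e_ku_n(t),u_n(t)\big)\dd t=\sum_ja^n_j\overline{a^n_{j+k}}\int_0^\delta e^{i(2jk+k^2)t}\dd t+O(M\delta^2).
\]
The integrals on the right tend to $0$ as $|j|\to\infty$, and $a_j^n\to0$ for each $j$. So the sum tends to $0$. Dividing by $\delta$ and letting $\delta\to0$, we see that the nonzero Fourier modes of $\varrho(t,\cdot)$ vanish for almost every $t$. As $\|u_n(t)\|=1$, this means $\varrho=1$, which contradicts $|Z|>0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{S:sharp}

In this section $X=\T$, $s>2$ and $\alpha=2/s\in(0,1)$. For $\lambda\ge0$ we put
\[
|f|_\lambda=\sum_{k\in\Z}|\widehat f(k)|\,e^{\lambda|k|^\alpha}.
\]
These norms are submultiplicative, dominate $\|f\|$, and are preserved by $S(t)$ for real $t$.

\subsection{Control by a real potential}
The point of the next lemma is that the bound on $V$ does not depend on the control time $g$, and that the states may vanish on most of the circle.

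\begin{lemma}\label{le:control}
For every $K\ge1$ there are $C_0,c_0>0$, depending only on $K$ and $s$, with the following property. Let $0<\lambda\le1$ and $0<g\le1$, let $N\ge C_0/g$ be an integer, and put $\Lambda=e^{\lambda(7N)^\alpha}$. Let $f,f_0,f_1$ be unit vectors of $L^2(\T)$ such that $f$ is a trigonometric polynomial of degree at most $N$ and
\[
|f|_0\le K,\qquad|\widehat f(0)|\ge1/K,\qquad|f_0-f|_\lambda+|f_1-f|_\lambda\le c_0\Lambda^{-15}.
\]
Then there is a real $V\in C_c^\infty((0,g)\times\T)$ such that the solution of \eqref{equ:S} with $u(0)=f_0$ satisfies $u(g)=S(g)f_1$. Moreover, \eqref{est:Gev} holds with a constant depending only on $K$, $s$ and $\lambda$.
\end{lemma}

\begin{proof}
In Steps 1 to 3 the constants depend only on $K$ and $s$.

\smallskip
\textbf{Step 1.} Resonant pulses. Take $\chi$ as in \eqref{est:bump} with $a=\alpha$, supported in $(\frac14,\frac12)$ and of integral $1$. For $\nu=1,\dots,5$ and $|m|\ge N$, let
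\[
\chi^\nu(t)=\frac5g\,\chi\Big(\frac{5t}g-\nu+1\Big),\qquad\chi^\nu_m(t)=\frac{|m|}\pi\int_0^{\pi/|m|}\chi^\nu(t-r)\dd r .
\]
If $C_0\ge10\pi$, both functions are supported in the interior of the $\nu$-th fifth of $[0,g]$. For $n\in\Z$ we have
\begin{equation}\label{est:pulse0}
\int_0^g\chi_m^\nu(r)e^{2imnr}\dd r=\delta_{n0},\qquad\sup_t\Big|\int_0^t\big(\chi_m^\nu(r)e^{2imnr}-\delta_{n0}\chi^\nu(r)\big)\dd r\Big|\le\frac C{Ng}.
\end{equation}
The identity holds because $\pi/|m|$ is a period of $e^{2imnr}$. The inequality follows from an integration by parts if $n\ne0$, and from $\chi^\nu\le C/g$ if $n=0$.

Let $l\in\Z$, and let $p$ satisfy $|p|_0<\infty$ and $\widehat p(k)=0$ for $|k-l|<N$. We define a real potential and an operator by
\begin{align*}
V^\nu[p,l](t,x)&=2\re\sum_k\chi^\nu_{k-l}(t)\,\widehat p(k)\,e^{i(k-l)x-i(k^2-l^2)t},\\
H[p,l]w&=(w,e_l)\,p+(w,p)\,e_l .
\end{align*}
Note that
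\[
S(-t)\,e^{i(k-l)x-i(k^2-l^2)t}\,S(t)e_j=e^{2i(k-l)(j-l)t}e_{j+k-l},
\]
and that the conjugate exponential is obtained by exchanging $k$ and $l$. By \eqref{est:pulse0}, the operator $B(t)=S(-t)V^\nu[p,l](t)S(t)$ therefore satisfies
\begin{equation}\label{est:pulse}
\int_0^gB\dd t=H[p,l],\qquad\sup_t\Big|\int_0^t\big(B-\chi^\nu H[p,l]\big)w\dd r\Big|_0\le\frac C{Ng}|p|_0|w|_0 .
\end{equation}

\textbf{Step 2.} Expansion of the final state. Put $\eta=c_0^{1/3}\Lambda^{-5}$, with $c_0$ small, and
\[
\mathcal Y=\{y:(y,f)=0,\ |y|_0\le1,\ |y|_\lambda\le\Lambda\}.
\]
For $y\in\mathcal Y$ write $y=y^\flat+y^\sharp$, where $y^\flat$ carries the frequencies $|k|\le N$. Then $(y^\flat,f)=0$. Let
\[
V_y=\eta\big(V^1[f,2N]+V^2[y^\flat,2N]-V^3[f,2N]\big)+\eta^2V^4\big[-iy^\sharp/\widehat f(0),0\big].
\]
The first pulse creates the fast wave $e_{2N}$, the second converts part of it into $y^\flat$, and the third absorbs it. The fourth acts directly on the high frequencies.

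Write $S(-t)V_yS(t)=\eta B_1(t)+\eta^2B_2(t)$. As operators for $|\cdot|_\lambda$, both $B_1$ and $B_2$ have norms of integral at most $C\Lambda$. Let $u_y$ be the solution with potential $V_y$ and datum $f_0$, and let $w_y=S(-g)u_y(g)$. Since $|f|_\lambda\le K\Lambda$ and $|f_0-f|_\lambda\le\eta^3$, the Dyson series gives
\[
w_y=f-i\eta\int_0^gB_1f\dd t-i\eta^2\int_0^gB_2f\dd t-\eta^2\iint_{r<t}B_1(t)B_1(r)f\dd r\dd t+O(\eta^3\Lambda^4).
\]
Here and below the remainders are measured in $|\cdot|_\lambda$.

Let $A=H[f,2N]$ and $Y=H[y^\flat,2N]$. Then $Af=e_{2N}$, $Yf=0$ and $Ye_{2N}=y^\flat$. By \eqref{est:pulse}, the first integral equals $Yf=0$ and the second equals $-iy^\sharp$. In the double integral we replace $B_1$ by $\chi^1A+\chi^2Y-\chi^3A$, first in the factor $B_1(r)$ and then in the factor $B_1(t)$. By \eqref{est:pulse}, this creates an error $R_y$ with $|R_y|_0\le C/(Ng)$. The new double integral is
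\[
\big(\tfrac12Y^2+YA-AY\big)f=y^\flat .
\]
Each factor $B_1$ shifts frequencies by at most $3N$, so $R_y$ has degree at most $7N$. We have shown that
\begin{equation}\label{equ:wy}
w_y=f-\eta^2(y+R_y)+O(\eta^3\Lambda^4),\qquad|R_y|_0\le C/C_0 .
\end{equation}

\textbf{Step 3.} A fixed point. Let $\gamma_y=(w_y,f)/(f_1,f)$ and
\[
\Phi(y)=y+\eta^{-2}(w_y-\gamma_yf_1).
\]
Then $(\Phi(y),f)=0$. By \eqref{equ:wy}, $\gamma_y=1-\eta^2(R_y,f)+O(\eta^3\Lambda^4)$, and hence
\[
\Phi(y)=(R_y,f)f-R_y+O(\eta\Lambda^5).
\]
For $C_0$ large, $(R_y,f)f-R_y$ has norm at most $1/2$ for $|\cdot|_0$. As its degree is at most $7N$, it has norm at most $\Lambda/2$ for $|\cdot|_\lambda$. Since $\eta\Lambda^5=c_0^{1/3}$, the map $\Phi$ sends $\mathcal Y$ into itself if $c_0$ is small.

For the norm $|\cdot|_0$, the convex set $\mathcal Y$ is compact and $\Phi$ is continuous. Schauder's theorem gives $y\in\mathcal Y$ with $w_y=\gamma_yf_1$. By conservation of the norm, $\gamma_y=e^{i\varphi}$ with $\varphi$ real, and $|\varphi|\le C\eta^2$. The potential $V=V_y+\varphi\chi^5(t)$ steers $f_0$ to $S(g)f_1$.

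\smallskip
\textbf{Step 4.} Gevrey bounds. The potential $V_y$ is a sum of terms $c\,\chi_m^\nu(t)e^{i(mx-\omega t)}$ with
\[
|m|\ge N\ge1/g,\qquad|\omega|\le3m^2,\qquad\sum|c|\,e^{\lambda|m|^\alpha}\le C\eta\Lambda\le C .
\]
The $n$-th derivative of $\chi_m^\nu$ is bounded by $(C|m|)^{n+1}n!^{s/2}$. By \eqref{est:sup}, the derivative $\partial_t^j\partial_x^k$ of such a term is therefore at most
\[
C^{j+1}|c|\max_{n\le j}n!^{s/2}|m|^{2j-n+k+1}\le C_\lambda^{j+k+1}\,|c|\,e^{\lambda|m|^\alpha}\,(2j+k+1)!^{s/2}.
\]
The term $\varphi\chi^5$ obeys the same bound with $c=\varphi$ and $|m|$ replaced by $N$. Summation gives \eqref{est:Gev}.
\end{proof}

\subsection{A free wave with small jumps}
Fix $\beta$ with $\max(\alpha,\frac12)<\beta<1$, and define $a\in(\beta,1)$ by $2/a=1+1/\beta$. By \eqref{est:bump} there is $\phi\ge0$ on $\T$, supported in $(-\varepsilon,\varepsilon)$, with $\|\phi\|=1$ and $|\widehat\phi(m)|\le Ce^{-2|m|^a}$. By \eqref{est:sup},
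\begin{equation}\label{est:phi}
|\phi^{(2k)}|_1\le C^{k+1}k!^{1+1/\beta}.
\end{equation}
Let $h>0$ be small with $2\pi/h\in\mathbb N$, and put $T_n=h\,2^{-\lceil n/\beta\rceil}$ for $n\ge0$. Then $T_n/T_{n+1}\in\{2,4\}$. A time $r$ has \emph{generation} $n$ if $n$ is the least integer with $r\in T_n\Z$. Below, the constants do not depend on $h$ or $n$.

The formal series $\sum_k(it)^k\phi^{(2k)}/k!$ has the support of $\phi$ but diverges. We make it converge by resetting its high-order coefficients to zero very often.

\begin{lemma}\label{le:jump}
For $h$ small there is an $h$-periodic right-continuous function $t\mapsto\psi(t)$ with the following properties.
\begin{enumerate}
\item For all $t$, $\psi(t)$ is supported in $(-\varepsilon,\varepsilon)$ and $|\psi(t)-\phi|_1\le Ch$.
\item The function $w(t)=S(-t)\psi(t)$ jumps only on $\bigcup_nT_n\Z$, and
\[
w(t)-w(t')=\sum_{t'<r\le t}\big(w(r)-w(r-)\big)\quad\mbox{for }t'<t .
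\]
\item If $r$ has generation $n$, then $|w(r)-w(r-)|_1\le(Ch)^{2^n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p_0=1$ and
\[
p_k(t)=\int_{T_n\lfloor t/T_n\rfloor}^tp_{k-1}(r)\dd r\quad\mbox{for }2^n\le k<2^{n+1}.
\]
For $k$ in this range, put $j=k-2^n+1$. Then $\sup|p_k|\le\frac{T_n^j}{j!}\sup|p_{2^n-1}|$. Moreover,
\[
T_n^j\le(4h)^j\Big(\frac{(2^n-1)!}{k!}\Big)^{1/\beta},\qquad\frac1{j!}\le2^k\,\frac{(2^n-1)!}{k!},
\]
the first bound because $T_n\le4h\,m^{-1/\beta}$ for $2^n\le m<2^{n+1}$. So the numbers $q_k=k!^{1+1/\beta}\sup|p_k|$ satisfy $q_k\le2^k(4h)^jq_{2^n-1}$. Since $k+2^n+2^{n-1}+\dots+1\le3k$, it follows that $q_k\le(32h)^k$.

By \eqref{est:phi}, the term of index $k\ge1$ in the series
\[
\psi(t)=\sum_{k\ge0}i^kp_k(t)\,\phi^{(2k)}
\]
has norm at most $(Ch)^k$ for $|\cdot|_1$. This proves (i). At a time of generation $n$ only the $p_k$ with $k\ge2^n$ jump, which proves (iii). The derivative of $p_k$ is $p_{k-1}$ plus its jumps, and the jumps of all the terms are absolutely summable over a period. Hence $\partial_t\psi-i\partial_x^2\psi$ is the sum of the jumps of $\psi$, which is (ii).
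\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:sharp}]
\textbf{Step 1.} The set $E$. Choose powers of two $\epsilon_n$ with $\epsilon_n\ge c(n+1)^{-2}$ and $\sum_n\epsilon_n<\varepsilon/2\pi$, and put $g_n=\epsilon_nT_n$. To each time $r$ of generation $n$ we attach the interval $(r-g_n,r)$. These intervals are dyadic at scale $h$, so any two are nested or disjoint. We call the maximal ones \emph{gaps}, and let $E$ be the complement of their union. It is closed and $h$-periodic, and $|[0,2\pi]\setminus E|<\varepsilon$.

Each jump time lies in $(t_-,t_+]$ for exactly one gap $(t_-,t_+)$. Suppose that $t_+$ has generation $n$. Then all jump times inside the gap have generation $n'>n$, and there are at most $4^{n'-n}$ of them for each $n'$. By Lemma~\ref{le:jump},
\begin{equation}\label{est:gap}
|S(-g_n)\psi(t_+)-\psi(t_-)|_1=|w(t_+)-w(t_-)|_1\le(Ch)^{2^n}.
\end{equation}

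\textbf{Step 2.} Control in a gap. Let $K=2|\phi|_0+2/\widehat\phi(0)$, let $C_0$ and $c_0$ be given by Lemma~\ref{le:control}, and put $N_n=\lceil C_0/g_n\rceil$. Then
\[
h^{-1}\le N_n\le Ch^{-1}(n+1)^22^{n/\beta}.
\]
Since $\alpha<\beta$, we can take $\lambda=c_1h^\alpha$, with $c_1>0$ independent of $h$, so that
\[
\Lambda_n:=e^{\lambda(7N_n)^\alpha}\le e^{2^n}\quad\mbox{for all }n .
\]
Let $f_0$, $f_1$ and $f$ be the normalizations in $L^2$ of $\psi(t_-)$, of $S(-g_n)\psi(t_+)$, and of the projection of $\psi(t_-)$ on the frequencies $|k|\le N_n$. For $h$ small, $|f|_0\le K$ and $|\widehat f(0)|\ge1/K$. By \eqref{est:gap} and Lemma~\ref{le:jump} (i),
\[
\Lambda_n^{15}\big(|f_0-f|_\lambda+|f_1-f|_\lambda\big)\le(Ce^{15}h)^{2^n}+Ce^{-(1-106\lambda)N_n^\alpha}.
\]
We fix $h$ so small that this is at most $c_0$ for all $n$. This also fixes $\lambda$. Lemma~\ref{le:control} then gives a potential, compactly supported in the gap, which steers $\psi(t_-)/\|\psi(t_-)\|$ to $\psi(t_+)/\|\psi(t_+)\|$. We make the same choice in gaps which differ by a multiple of $h$.

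\smallskip
\textbf{Step 3.} Conclusion. Let $V$ be the sum of these potentials. Their supports are disjoint, so all finite partial sums satisfy \eqref{est:Gev} with one constant. By the Arzel\`a--Ascoli theorem, $V$ is smooth and satisfies \eqref{est:Gev}.

Define $u=\psi/\|\psi\|$ on $E$, and let $u$ be the controlled solution in each gap. The function $w/\|w\|$ is a Lipschitz function of $w$, so its increments are also the sums of its jumps. Grouping the jumps by gaps, we get for $t'<t$ in $E$
\begin{align*}
S(-t)u(t)-S(-t')u(t')&=\sum_{(t_-,t_+)\subset(t',t)}\big(S(-t_+)u(t_+)-S(-t_-)u(t_-)\big)\\
&=-i\int_{t'}^tS(-r)V(r)u(r)\dd r .
\end{align*}
Duhamel's formula also holds in the closure of each gap, hence for all times. So $u$ is a normalized periodic solution. It is smooth, because $V$ is smooth and $u(t)$ is smooth for $t\in E$. It vanishes on $E\times(\T\setminus(-\varepsilon,\varepsilon))$ by Lemma~\ref{le:jump} (i).

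The lift of $\T\setminus(-\varepsilon,\varepsilon)$ to $\R$ is thick. The failure of Theorem~\ref{thm:pos} (ii) in $\G^s$ therefore follows from Lemma~\ref{le:lift}.
\end{proof}

\section{Proof of Theorem~\ref{thm:conf}}\label{S:conf}

For a function $f$ on a torus $\T^n$ and $0<\rho\le1$, we put
\[
\|f\|_\rho=\sum_{k\in\Z^n}|\widehat f(k)|\exp\Big(\rho\sum_{j=1}^n|k_j|^{1/2}\Big).
\]
This norm is submultiplicative. It is not increased by conjugation, or by taking the mean $\langle\cdot\rangle_x$ in one variable $x$. A Fourier multiplier bounded by $(1+|k|)^2$ has norm at most $C\delta^{-4}$ from $\|\cdot\|_\rho$ to $\|\cdot\|_{\rho-\delta}$.

We call a complex potential \emph{admissible} if its imaginary part depends only on $t$. This imaginary part will be removed at the end.

\subsection{Adding one beam}

\begin{proposition}\label{prop:beam}
Let $\Lambda$ be an integer larger than an absolute constant, $N=\Lambda^{25}$, $\rho=1/\Lambda$ and $0<\eta\le\frac12$. Let $u$ be supported in a closed set $\Sigma\subset\T^2$, and let $V$ be admissible. Let $b:\T\to\R$ be supported in a closed set $J$, with $\|b\|=1$. Put $\mu(t)=\langle|u|^2\rangle_x$, and assume that
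\begin{equation}\label{hyp:beam}
\|u\|_\rho,\ \|V\|_\rho,\ \|b\|_\rho\le\Lambda,\qquad\|\mu-1\|_\rho\le\tfrac12,\qquad\|Pu-Vu\|_\rho\le\Lambda^3\eta^2 .
\end{equation}
Then there exist $u_*$, supported in $\Sigma\cup\{(t,x):x-2Nt\in J\}$, and an admissible $V_*$ such that, with $\rho_*=\Lambda^{-27}$,
\[
\|u_*-u\|_{\rho_*}\le3\eta\|b\|_\rho,\qquad\|V_*-V\|_{\rho_*}\le2\eta\Lambda^{18},\qquad\|Pu_*-V_*u_*\|_{\rho_*}\le e^{-2\Lambda}.
\]
\end{proposition}

\begin{proof}
All constants in this proof are absolute.

\smallskip
\textbf{Step 1.} Profiles. A \emph{profile} is a function $U=\sum_mU_m(t,x,y)e^{im\vartheta}$ on $\T^4$. Its trace on $\T^2$ is
\[
U^\natural(t,x)=U(t,\,x,\,x-2Nt,\,Nx-N^2t),\qquad\|U^\natural\|_{\sigma/(2N)}\le\|U\|_\sigma .
\]
We have $PU^\natural=(\mathcal PU)^\natural$, where $\mathcal P$ acts on the mode $U_m$ as
\[
(m-m^2)N^2+2iN\big(m\partial_x+(m-1)\partial_y\big)+i\partial_t+(\partial_x+\partial_y)^2 .
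\]
Let $\mathcal L$ be the leading part of $\mathcal P$. It is $-2iN\partial_y$ for $m=0$, $2iN\partial_x$ for $m=1$, and $(m-m^2)N^2$ otherwise. The projector on its kernel is
\[
\Pi U=\langle U_0\rangle_y+\langle U_1\rangle_x\,e^{i\vartheta}.
\]
Let $\mathcal R$ be the Fourier multiplier which vanishes on this kernel and satisfies $\mathcal L\mathcal R=1-\Pi$. Its symbol is bounded by $1/(2N)$. The symbol of $(\mathcal P-\mathcal L)\mathcal R$ is bounded by $C(1+|k|)^2/N$.

Let $\mathcal S$ be the space of profiles such that
\[
U_m=0\ \mbox{ for }(t,x)\notin\Sigma\ \mbox{ if }m\ne1,\qquad U_m=0\ \mbox{ for }y\notin J\ \mbox{ if }m\ne0 .
\]
Their traces have the support required of $u_*$. The space $\mathcal S$ is preserved by $\mathcal P$, by $\mathcal L$, and by multiplication by functions independent of $\vartheta$. It is also preserved by $\mathcal R$, because $\mathcal R$ acts only in $y$ on the mode $0$ and only in $x$ on the mode $1$. It contains every profile supported in $\Sigma\times J\times\T$.

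Finally, we split a profile into its odd and even modes $m$, and put
\[
[U]_\sigma=\eta^{-1}\|U_{\rm odd}\|_\sigma+\eta^{-2}\|U_{\rm even}\|_\sigma .
\]
Then $\|U\|_\sigma\le\eta[U]_\sigma$ and $[UU']_\sigma\le[U]_\sigma[U']_\sigma$. If $f$ is independent of $\vartheta$, then $[fU]_\sigma\le\|f\|_\sigma[U]_\sigma$.

\smallskip
\textbf{Step 2.} The resonant part. Let $U^0=u(t,x)+\eta\,b(y)e^{i\vartheta}\in\mathcal S$. We claim that for every $F\in\mathcal S$ and $\sigma\le\rho$ there is a profile
\[
Q=G(t,x,y)e^{i\vartheta}+\overline{G(t,x,y)}e^{-i\vartheta}+c(t),
\]
with $G$ supported in $\Sigma\times J$ and $c$ complex, such that
\begin{equation}\label{equ:Q}
\Pi(QU^0)=\Pi F,\qquad[Q]_\sigma\le\Lambda^4[F]_\sigma .
\end{equation}
Put $f_0=\langle F_0\rangle_y$ and $f_1=\langle F_1\rangle_x$. The identity in \eqref{equ:Q} is the system
\begin{equation}\label{equ:sys}
\eta\langle\overline Gb\rangle_y+cu=f_0,\qquad\langle Gu\rangle_x+\eta cb=f_1 .
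\end{equation}
We take
\[
G=\eta^{-1}\,\overline{(f_0-cu)}\,b+\mu^{-1}\,\overline u\,\big(f_1-\langle f_1b\rangle_y\,b\big),
\]
which is supported in $\Sigma\times J$. Since $\langle b^2\rangle_y=1$, the first equation of \eqref{equ:sys} holds for every $c$. The second one reduces to
\[
\mu\overline c-\eta^2c=q,\quad\mbox{where }q=\langle\overline{f_0}\,u\rangle_x-\eta\langle f_1b\rangle_y .
\]
It is solved by
\[
c=\frac{\re q}{\mu-\eta^2}-i\,\frac{\im q}{\mu+\eta^2}.
\]
By \eqref{hyp:beam} and a Neumann series, $\mu^{-1}$ and $(\mu\pm\eta^2)^{-1}$ have norm at most $4$. Also $\|f_0\|_\sigma\le\eta^2[F]_\sigma$ and $\|f_1\|_\sigma\le\eta[F]_\sigma$. Hence $\|c\|_\sigma\le C\Lambda\eta^2[F]_\sigma$ and $\|G\|_\sigma\le C\Lambda^3\eta[F]_\sigma$, which proves \eqref{equ:Q}.

\smallskip
\textbf{Step 3.} Iteration. We start from $U^0$ and $\mathcal V^0=V$. Given $U^j$ and $\mathcal V^j$, let $F^j=\mathcal PU^j-\mathcal V^jU^j$, and let $Q^j$ be associated with $F^j$ by Step 2. Put
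\[
A^j=\mathcal R(Q^jU^0-F^j),\qquad U^{j+1}=U^j+A^j,\qquad\mathcal V^{j+1}=\mathcal V^j+Q^j .
\]
By Step 1, all $U^j$ and $F^j$ belong to $\mathcal S$. By \eqref{equ:Q} we have $\mathcal LA^j=Q^jU^0-F^j$, and therefore
\begin{equation}\label{equ:F}
F^{j+1}=(\mathcal P-\mathcal L)A^j-Q^j(U^j-U^0)-\mathcal V^{j+1}A^j .
\end{equation}

Let $\rho_j=\rho-(j+1)\Lambda^{-3}$, so that $\rho_j\ge\rho/2$ for $j\le\Lambda$. We claim that
\begin{equation}\label{est:F}
[F^j]_{\rho_j}\le\Lambda^{14-j}\quad\mbox{for }0\le j\le\Lambda .
\end{equation}
Since $F^0=Pu-Vu+\eta(b''-Vb)e^{i\vartheta}$ and $\|b''\|_{\rho_0}\le C\Lambda^{13}$, this holds for $j=0$. Assume it up to the index $j$. At the radius $\rho_j$ we then have
\[
[Q^j]\le\Lambda^4[F^j],\qquad[Q^jU^0-F^j]\le4\Lambda^5[F^j],\qquad[A^j]\le2\Lambda^5N^{-1}[F^j].
\]
Summing these bounds over the indices up to $j$ gives
\begin{equation}\label{est:sum}
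[\mathcal V^{j+1}-V]\le2\Lambda^{18},\qquad[U^j-U^0]\le4\Lambda^{19}N^{-1}.
\end{equation}
We insert all this in \eqref{equ:F}, and use the bound on the symbol of $(\mathcal P-\mathcal L)\mathcal R$ for the first term. We obtain
\[
[F^{j+1}]_{\rho_{j+1}}\le C\big(\Lambda^{17}+\Lambda^{23}\big)N^{-1}[F^j]_{\rho_j}\le\Lambda^{-1}[F^j]_{\rho_j},
\]
which proves \eqref{est:F}.

Let $u_*$ and $V_*$ be the traces of $U^\Lambda$ and $\mathcal V^\Lambda$. The potential $V_*$ is admissible by the form of the $Q^j$. We have $\rho_*\le\rho/(4N)$, $\|b\|_\rho\ge1$ and $\Lambda^{14-\Lambda}\le e^{-2\Lambda}$. So the three estimates follow from \eqref{est:F} and \eqref{est:sum}.
\end{proof}

\subsection{Infinitely many beams}

\begin{proof}[End of the proof of Theorem~\ref{thm:conf}]
We may assume $\varepsilon<1$.

\smallskip
\textbf{Step 1.} The sequence. Take $\chi$ as in \eqref{est:bump} with $a=\frac12$, supported in $[-1,1]$ and with $\int\chi^2=2\pi$. Let $\epsilon_n=2^{-n-3}\varepsilon$, and let $b_n$ be the periodization of $\epsilon_n^{-1/2}\chi(y/\epsilon_n)$. Then $\|b_n\|=1$, and $\|b_n\|_\rho\le C\epsilon_n^{-1/2}$ for $\rho\le\epsilon_n^{1/2}$.

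For a large integer $\Lambda_0$, put
\[
\Lambda_{n+1}=\Lambda_n^{27},\qquad\eta_0=\Lambda_0^{-1},\qquad\eta_{n+1}=e^{-\Lambda_n}.
\]
We start from $u^{0}(t,x)=b_0(x)$ and $V^{0}=0$. We obtain $(u^{n+1},V^{n+1})$ from $(u^n,V^n)$ by Proposition~\ref{prop:beam}, applied with $\Lambda_n$, $\eta_n$ and $b_{n+1}$.

Let us check \eqref{hyp:beam} at each stage, for $\Lambda_0$ large in terms of $\varepsilon$. The bound on $b_{n+1}$ is clear. The error is $b_0''$ at the first stage, and its norm is at most $\Lambda_0=\Lambda_0^3\eta_0^2$. At later stages its norm is at most $\eta_n^2$. The potentials satisfy $\|V^{n+1}\|_{1/\Lambda_{n+1}}\le\Lambda_n+2\Lambda_n^{18}\le\Lambda_{n+1}$. Finally,
\[
\|u^n-b_0\|_{1/\Lambda_n}\le C\sum_{j\ge0}\eta_j\,\epsilon_{j+1}^{-1/2},
\]
and the right-hand side tends to $0$ as $\Lambda_0\to\infty$. This gives the conditions on $u^n$ and $\mu$.

\smallskip
\textbf{Step 2.} The limit. We have $\|f\|_{C^k}\le C_k\rho^{-2k}\|f\|_\rho$. So the $C^k$ norms of $u^{n+1}-u^n$ and $V^{n+1}-V^n$ are at most $C_k\Lambda_{n+1}^{2k+1}\eta_n$. Since $\eta_n=\exp(-\Lambda_{n+1}^{1/729})$ for $n\ge1$, both sequences converge in $C^\infty(\T^2)$.

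The limits satisfy $Pu=Vu$ and $\mu(t)=\|u(t)\|^2\ge\frac12$, and $\im V$ is a function $\gamma(t)$. Then $\mu'=2\gamma\mu$. Hence $\mu^{-1/2}u$ is a smooth periodic solution for the real potential $\re V$.

Put $N_0=0$ and $N_{n+1}=\Lambda_n^{25}$. This solution vanishes outside the set
\[
\bigcup_{n\ge0}\big\{(t,x):\operatorname{dist}(x-2N_nt,2\pi\Z)\le\epsilon_n\big\}.
\]
Every time slice of this set has measure at most $\sum_n2\epsilon_n<\varepsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thm:plane}}\label{S:plane}

By scaling we may take $L=2\pi$. Let $u$ and $V$ be given by Theorem~\ref{thm:conf} with $\varepsilon=2\pi(1-\zeta)$, and with $u$ normalized. Put $\sigma(y)=(1+y^2)^{1/4}$ and
\[
W(x)=V\big(\sigma(x_2),x_1\big),\qquad\Omega=\big\{x\in\R^d:\big|u\big(\sigma(x_2),x_1\big)\big|<1/\sigma(x_2)\big\}.
\]
All derivatives of $\sigma$ of positive order are bounded, so $W$ is bounded with all its derivatives. The set $\Omega$ is open. It meets every segment of length $2\pi$ parallel to the first axis in a set of length greater than $2\pi\zeta$. By Fubini's theorem it is $(2\pi,\zeta)$-thick.

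Let $\lambda$ be large and $R=\lambda^{3/2}$. For $|y-\lambda^2|\le R$ we have
\[
2\lambda\sigma'(y)=1+O(\lambda^{-1/2}),\qquad\sigma'(y)^2+|\sigma''(y)|=O(\lambda^{-2}),\qquad\sigma(y)\ge\lambda/2 .
\]
Hence, for $|x_2-\lambda^2|\le R$, the function $\varphi(x)=e^{i\lambda x_2}u(\sigma(x_2),x_1)$ satisfies
\[
(\Delta+\lambda^2)\varphi=e^{i\lambda x_2}\big(\partial_x^2u+(2i\lambda\sigma'+\sigma'')\partial_tu+\sigma'^2\partial_t^2u\big)=W\varphi+O(\lambda^{-1/2}).
\]

Take $\chi\in C_c^\infty((-1,1)^d)$ equal to $1$ near the origin. Let $x^\lambda=(0,\lambda^2,0,\dots,0)$ and
\[
f_\lambda(x)=R^{-d/2}\chi\Big(\frac{x-x^\lambda}R\Big)\varphi(x).
\]
Since $\|u(t)\|=1$ for all $t$, we have $\|f_\lambda\|_{L^2(\R^d)}\ge c>0$. The derivatives of the cut-off contribute $O(\lambda/R)$ to the equation. Therefore
\[
\|(-\Delta+W-\lambda^2)f_\lambda\|_{L^2(\R^d)}\le C\lambda^{-1/2},\qquad\|f_\lambda\|_{L^2(\Omega)}\le C\lambda^{-1}.
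\]
By Duhamel's formula,
\[
\big\|e^{-it(-\Delta+W)}f_\lambda\big\|_{L^2(\Omega)}\le C(1+|t|)\,\lambda^{-1/2}.
\]
Letting $\lambda\to\infty$ proves the theorem. \qed

\end{document}
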